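\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ten}[1]{\mathcal{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\title{Sharp embedding bounds for Gaussian Kronecker sketches\\ and applications to randomized tensor compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sketches that are Kronecker products of $d$ independent Gaussian matrices with $\ell$ rows each. Existing guarantees for a general $r$-dimensional subspace require $\ell$ to grow like the product $rd$. We prove that
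\[ \ell=O\big(\eps^{-2}(r+d\log(2r/\delta))\big) \]
suffices for distortion $\eps\le1$ with probability $1-\delta$. The underlying distortion bound is attained, up to an absolute constant, when the distortion and $\delta$ are small and every mode has dimension at least $r$. The upper bound extends to networks of Gaussian maps, where the term linear in $r$ is governed by the depth of the network and not by its size. As an application, a randomized Kronecker method for Tucker compression of function and kernel values matches the standard error bound of the higher-order SVD up to a factor $1+\eps$. We also show that a second pass over the data removes the dependence on $d$. If $\ell\ge3k$ and $k\ge r$, the Kronecker range finder gives a rank-$r$ approximation whose expected squared Frobenius error is within a factor $1+r/(k-r+1)$ of the optimum, for every matrix and every order.
\end{abstract}

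\section{Introduction}

Randomized algorithms compress a matrix by multiplying it with a random sketch. When the matrix is an unfolding of a tensor, a dense Gaussian sketch can be nearly as large as the data. A natural remedy is to multiply each mode by its own small Gaussian matrix, so that the sketch is a Kronecker product $G_1\otimes\dots\otimes G_d$. Saibaba, Minster and Kilmer~\cite{SMK} used this idea, in their Method~3, to compress tensors of function and kernel values on Chebyshev grids. In their experiments it was about as accurate as the higher-order SVD (HOSVD), but their compression theorem covers only dense sketches. This raises a basic question: how large must the factors be for a Kronecker sketch to do the work of a dense one?

Kronecker sketches for the Tucker format are analyzed in~\cite{CWY,HINRS,MLB}, and as embeddings in~\cite{INRZ}. To our knowledge, the best guarantee for a general $r$-dimensional subspace comes from the moment bounds of Ahle et al.~\cite{Ahle} for products of random matrices. These control one vector at a time, and a net argument then gives distortion $\eps$ with probability $1-\delta$ if each factor has
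\begin{equation}\label{eq:old}
\ell\ \ge\ C\eps^{-2}\,d\,\big(r+\log(1/\delta)\big)
\end{equation}
rows. The same moment bounds underlie the analysis of Gaussian tensor networks in~\cite{MS} and the embedding theorem for tensor train sketches in~\cite{CDF}. A separate line of work treats sketches with independent structured rows~\cite{BM,CEMT}. Those results do not apply to a Kronecker product, whose rows share their factors.

Condition~\eqref{eq:old} charges each of the $d$ factors for all $r$ dimensions of the subspace. Any one factor can indeed incur this cost. The main point of this paper is that different factors cannot all incur it on the same subspace.

\paragraph{Contributions and Contents.} Our results need no incoherence or rank structure in the vectors being sketched.
\begin{enumerate}
\item We replace~\eqref{eq:old} by $\ell\ge C\eps^{-2}(r+d\log(2r/\delta))$. This follows from a distortion bound for every network of Gaussian maps (Theorem~\ref{thm:main}). For Kronecker sketches with mode dimensions at least $r$, the bound is sharp for small distortion and small failure probability (Proposition~\ref{prop:sharp}).
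\item We deduce relative error bounds for low-rank approximation from the leading singular vectors of the sketch (Theorem~\ref{thm:onepass}), and hence for Method~3 of~\cite{SMK} with factors of essentially this size (Corollary~\ref{cor:tucker}). For this algorithm, $\ell$ must grow linearly in $d$.
\item We prove a relative error bound with no dependence on $d$ for the two-pass range finder, provided $\ell\ge3r$ (Theorem~\ref{thm:twopass}).
\end{enumerate}
Section~\ref{sec:back} fixes notation. Section~\ref{sec:embed} presents the embedding theorem, the inequality behind it, and its sharpness. Section~\ref{sec:app} treats low-rank approximation. The proof of Theorem~\ref{thm:main} is completed in Appendix~\ref{app:proof}.

\section{Background}\label{sec:back}

The letters $c,C$ denote positive absolute constants whose values may change between occurrences. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{L^q}$ for the $L^q$ norm of a random variable. A truncated SVD of rank $r$ is denoted by $[A]_r$, and $\tau_r(A)=\|A-[A]_r\|_F^2$.

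\subsection{Tensor preliminaries}

We identify a tensor with a vector $x\in\R^{n_1}\otimes\dots\otimes\R^{n_d}$, and write $X_{(j)}$ for its mode-$j$ unfolding. The operator that applies a matrix $G$ in mode $j$ and the identity elsewhere is $G^{[j]}$. For two tensors of the same shape, put
\[ B_j(x,y)=\tfrac12\big(X_{(j)}Y_{(j)}^\top+Y_{(j)}X_{(j)}^\top\big). \]
Then $x^\top G^{[j]}y=\tr(G\,B_j(x,y))$ for every symmetric $G$.

\subsection{Gaussian sketches}

A \emph{Gaussian network} $S$ is a linear map on tensors given by a finite sequence of \emph{nodes}. Node $v$ selects a nonempty set of the current modes and merges them into one. It multiplies that mode by a matrix $G_v$ with $\ell_v$ rows, and reshapes the result into one or several new modes. The entries of $G_v$ are $N(0,1/\ell_v)$, and all entries of all nodes are independent. If every node produces a single mode, we call $S$ a \emph{tree network}.

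Draw an arrow $v\to w$ when $w$ selects a mode produced by $v$, and define
\[ \alpha=\sum_v\frac1{\ell_v},\qquad \beta=\max_{\text{directed paths }\pi}\ \sum_{v\in\pi}\frac1{\ell_v}. \]
The \emph{Kronecker sketch} $S=G_1\otimes\dots\otimes G_d$ has no arrows, so $\beta=1/\min_j\ell_j$. In a tensor train sketch, node $j$ merges input mode $j$ with the output of node $j-1$, so $\beta=\alpha$.

For a matrix $V$ with orthonormal columns, the \emph{distortion} of $S$ on its range is
\[ \dist(S,V)=\|V^\top S^\top SV-I\|. \]

\subsection{Probabilistic tools}

We use two standard concentration inequalities~\cite{Ledoux}. Let $f$ be $\kappa$-Lipschitz, let $g$ be a standard Gaussian vector, and let $u$ be uniform on the unit sphere of $\R^m$. For $\lambda\in\R$ and $t>0$,
\begin{equation}\label{eq:conc}
\E e^{\lambda(f(g)-\E f(g))}\le e^{\lambda^2\kappa^2/2},\qquad
\Prob\{f(u)>\E f(u)+t\}\le2e^{-cmt^2/\kappa^2}.
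\end{equation}
We also use the matrix Freedman inequality~\cite[Theorem 1.2]{Tropp}. Let $D_t$ be symmetric $r\times r$ martingale differences, and let $\E_t$ denote expectation given the past. If $\|D_t\|\le b$ and $\|\sum_t\E_tD_t^2\|\le\sigma^2$ almost surely, then
\begin{equation}\label{eq:freedman}
\Prob\Big\{\max_T\lambda_{\max}\Big(\sum_{t<T}D_t\Big)\ge z\Big\}\le r\exp\Big(-\frac{z^2/2}{\sigma^2+bz/3}\Big).
\end{equation}

\section{Subspace embeddings}\label{sec:embed}

\subsection{The distortion bound}

\begin{theorem}\label{thm:main}
Let $S$ be a Gaussian network, and let $V$ have $r$ orthonormal columns. If $q\ge2$ and $r\beta+(q+\log r)\alpha\le c$, then
\begin{equation}\label{eq:moment}
\|\dist(S,V)\|_{L^q}\le C\sqrt{r\beta+(q+\log r)\alpha}.
\end{equation}
Consequently, if $0<\delta<1$ and
\[ \eps(\delta):=\sqrt{r\beta+\alpha\log(2r/\delta)}\le c, \]
then $\dist(S,V)\le C\eps(\delta)$ with probability at least $1-\delta$.
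\end{theorem}

The second statement follows from the first by Markov's inequality with $q=2+\log(1/\delta)$. The theorem says that the cost $r/\ell_v$ of a node accumulates only along directed paths. Nodes that act side by side contribute only $\log(2r/\delta)/\ell_v$ each. Table~\ref{tab:sizes} lists three special cases.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
Sketch & $\alpha$ & $\beta$ & Sufficient $\ell$\\ \hline
Kronecker & $d/\ell$ & $1/\ell$ & $\eps^{-2}(r+d\Lambda)$\\
Balanced binary tree & $d/\ell$ & $\log(2d)/\ell$ & $\eps^{-2}(r\log(2d)+d\Lambda)$\\
Tensor train & $d/\ell$ & $d/\ell$ & $\eps^{-2}(rd+d\Lambda)$
\end{tabular}
\caption{Node sizes that give distortion $\eps\le1$ with probability $1-\delta$ on tensors of order $d$. Here $\Lambda=\log(2r/\delta)$, and constants are omitted. The net argument gives~\eqref{eq:old} in all three rows.}
\label{tab:sizes}
\end{table}

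\subsection{An inequality across modes}

Let $\gamma$ be the joint law of independent standard Gaussian vectors $g_1,\dots,g_s$. A \emph{quadratic tilt} is a probability measure $D\,d\gamma$, where $D\ge0$ is a quadratic form in each $g_j$ separately. Integrating out $g_{j+1},\dots,g_s$ leaves a nonnegative quadratic form in $g_j$. Therefore, under a quadratic tilt, the law of $g_j$ given $g_1,\dots,g_{j-1}$ has density
\begin{equation}\label{eq:cond}
g\mapsto g^\top\rho_j\,g,\qquad \rho_j\succeq0,\quad \tr\rho_j=1,
\end{equation}
with respect to the standard Gaussian measure. The matrix $\rho_j$ depends on $g_1,\dots,g_{j-1}$.

\begin{lemma}\label{lem:modes}
Let $x$ be a unit tensor, let $y_1,\dots,y_K$ be orthonormal tensors of the same shape, and let $J$ be a set of $s$ modes. Then
\[ \sum_{j\in J}\sum_{k=1}^K\|B_j(x,y_k)\|_F^2\le2s+5K. \]
\end{lemma}

Bounding each term separately gives only $sK$. In the language of quantum information, the lemma is a form of monogamy of entanglement. Its proof borrows two ideas from that field: local measurements whose variance is controlled by a Frobenius norm~\cite{HKP}, and conditioning on measurement outcomes~\cite{BH}.

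\begin{proof}
Take $J=\{1,\dots,s\}$. Let $x(g)$ be the contraction of $x$ with $g_j$ in each mode $j\in J$. It is a tensor in the remaining modes, or a scalar if there are none. Define $y_k(g)$ in the same way. These functions are orthonormal in the vector-valued space $L^2(\gamma)$. Moreover, $\|x(g)\|^2d\gamma$ is a quadratic tilt, whose expectation we denote by $\Et$.

Put $\xi_j=(g_jg_j^\top-I)/2$. Regard $\xi=(\xi_j)_{j\in J}$ and $b_k=(B_j(x,y_k))_{j\in J}$ as tuples of symmetric matrices, with the Frobenius inner product. The identity $\E[(g^\top Bg)(gg^\top-I)]=B+B^\top$ gives
\[ b_k=\E\big[\langle x(g),y_k(g)\rangle\,\xi\big]. \]
Let $A^1,\dots,A^{K'}$, with $K'\le K$, be an orthonormal basis of the span of the $b_k$. Applying Bessel's inequality to each function $\langle A^i,\xi\rangle x(g)$, we obtain
\begin{equation}\label{eq:bessel}
\sum_k\|b_k\|^2=\sum_i\sum_k\langle A^i,b_k\rangle^2\le\sum_i\Et\langle A^i,\xi\rangle^2 .
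\end{equation}

By~\eqref{eq:cond}, the conditional mean of $\xi_j$ under the tilt is $\rho_j$. For a symmetric matrix $A$, the Gaussian moment formulas give
\[ \Et\big[\langle A,\xi_j\rangle^2\mid g_1,\dots,g_{j-1}\big]
=\tfrac14\big(2\|A\|_F^2+8\tr(A^2\rho_j)\big)\le\tfrac52\|A\|_F^2 . \]
Write $\rho=(\rho_j)_{j\in J}$. The matrices $\xi_j-\rho_j$ are martingale differences, so $\Et\langle A^i,\xi-\rho\rangle^2\le5/2$ for each $i$. Also, $\sum_i\langle A^i,\rho\rangle^2\le\sum_j\|\rho_j\|_F^2\le s$ pointwise. The right side of~\eqref{eq:bessel} is thus at most $2s+2\cdot\frac52K$.
\end{proof}

Two obstacles separate the lemma from Theorem~\ref{thm:main}. First, it compares the modes of one fixed family of tensors, whereas each node changes that family. We therefore apply the nodes gradually and concurrently, removing one dimension at a time. Second, a direct use of~\eqref{eq:freedman} would multiply $r$ by $\log r$. We avoid this by splitting each increment in two and controlling one part with a barrier potential. The details are in Appendix~\ref{app:proof}.

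\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
Suppose that every input mode has dimension at least $r$.
\begin{enumerate}
\item[(a)] For every tree network, some $V$ with $r$ orthonormal columns has $\E\dist(S,V)^2\ge r\beta$.
\item[(b)] For a Kronecker sketch with $\delta\le c$ and $\eps(\delta)\le c$, some such $V$ has $\dist(S,V)\ge c\,\eps(\delta)$ with probability at least $\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take a path attaining $\beta$. Its first node selects some input mode. Let the columns of $V$ be $e_1,\dots,e_r$ in that mode, tensored with fixed unit vectors in the other modes. This product structure persists after every node, and the successive Gram matrices form a martingale. A node $v$ on the path replaces the Gram matrix $M=U^\top U$ by $U^\top G_v^\top G_vU$. The conditional mean of the squared Frobenius norm of this increment is $((\tr M)^2+\|M\|_F^2)/\ell_v$. Since $\E(\tr M)^2\ge r^2$, orthogonality of the increments gives $\E\|V^\top S^\top SV-I\|_F^2\ge r^2\beta$. Dividing by $r$ proves (a).

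(b) Let $\Lambda=\log(2r/\delta)$. If $r\beta\ge\alpha\Lambda$, the claim follows from (a), the case $q=4$ of~\eqref{eq:moment}, and the Paley--Zygmund inequality.

Otherwise, let $V$ have columns $e_i^{\otimes d}$, $1\le i\le r$. The diagonal entries of $V^\top S^\top SV$ are independent copies of $Z=\prod_j\chi^2_{\ell_j}/\ell_j$, and
\[ \E Z^q=\prod_j\prod_{i=0}^{q-1}(1+2i/\ell_j). \]
Take $q=\lfloor\sqrt{\Lambda/(8\alpha)}\rfloor$. Because $\Lambda$ is large and $\alpha\Lambda$ is small, we have $2\le q\le\min_j\ell_j/2$ and $\alpha q^2\ge\Lambda/32$. Hence $\E Z^q\ge e^{\alpha q^2/4}$ and $\E Z^{2q}\le e^{4\alpha q^2}\le e^{\Lambda/2}$. By Paley--Zygmund, with probability at least $p=e^{-\Lambda/2}/4$,
\[ Z\ge2^{-1/q}e^{\alpha q/4}\ge e^{\alpha q/8}\ge1+c\sqrt{\alpha\Lambda}. \]
This occurs for one of the $r$ copies with probability at least $\min\{1,rp\}/2\ge\delta$.
\end{proof}

In particular, the product $rd$ in the tensor train row of Table~\ref{tab:sizes} is real, and so is the factor $\log r$ in the Kronecker row.

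\section{Application: Low-rank tensor and kernel approximations}\label{sec:app}

We now consider two ways of obtaining a rank-$r$ basis for $A\in\R^{m\times n}$ from its sketch. Throughout, $1\le r\le\min\{m,n\}$.

\subsection{One pass: singular vectors of the sketch}

\begin{theorem}\label{thm:onepass}
Let $S$ be a Gaussian network on $\R^n$, and let $\widehat P$ be the orthogonal projector onto $r$ leading left singular vectors of $AS^\top$. If $\eps(\delta)\le c$, then with probability at least $1-\delta$,
\[ \|(I-\widehat P)A\|_F^2\le(1+C\eps(\delta))\,\tau_r(A). \]
\end{theorem}

\begin{proof}
We follow the usual argument for projection-cost preservation, with the spectrum divided into blocks; compare~\cite{CEMMP,CNW}. Split the SVD as $A=A_0+A_1+\cdots$, where $A_i=U_i\Sigma_iV_i^\top$ holds $r$ consecutive singular triples. The last block may be shorter. Put
\[ T=A-A_0,\quad P=U_0U_0^\top,\quad E=S^\top S-I,\quad \tau=\tau_r(A),\quad \widehat\tau=\|(I-\widehat P)A\|_F^2 . \]
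The number $\eta_{ik}=\|V_i^\top EV_k\|$ is bounded by the distortion on a subspace of dimension at most $2r$. Theorem~\ref{thm:main} gives $\|\eta_{ik}\|_{L^q}\le C\eps(\delta)$ for $q=2+\log(1/\delta)$.

By the choice of $\widehat P$, we have $\tr((\widehat P-P)A(I+E)A^\top)\ge0$. Since $PA_0=A_0$ and $PT=0$, it follows that
\begin{equation}\label{eq:excess}
\widehat\tau-\tau\le-\tr\big((I-\widehat P)A_0EA_0^\top\big)-2\tr\big((I-\widehat P)A_0ET^\top\big)+\tr\big(\widehat PTET^\top\big).
\end{equation}
For $i\ge1$ let $w_i=\|A_i\|_F^2/\tau$, with $w_i=0$ if $\tau=0$. Because $\|(I-\widehat P)A_0\|_F^2\le\widehat\tau$, the first two terms in~\eqref{eq:excess} are at most $\eta_{00}\widehat\tau$ and $2(\tau\widehat\tau\sum_{i\ge1}w_i\eta_{0i}^2)^{1/2}$.

In the third term, the block $A_1EA_1^\top$ contributes at most $\eta_{11}\tau$. The other blocks $A_iEA_k^\top$ are orthogonal in the Frobenius inner product, and $\|\widehat P\|_F=\sqrt r$. Their contribution is therefore at most
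\[ \Big(2r\sum_{i\ge1,\,k\ge2}\eta_{ik}^2\|A_i\|_F^2\|A_k\|^2\Big)^{1/2}
\le\tau\Big(2\sum_{i\ge1,\,k\ge2}w_iw_{k-1}\eta_{ik}^2\Big)^{1/2}, \]
where we used $r\|A_k\|^2\le\|A_{k-1}\|_F^2$. The weights are deterministic and sum to at most one, and $\tau\le\widehat\tau$. Thus $\widehat\tau-\tau\le\zeta\widehat\tau$ for a random variable with $\|\zeta\|_{L^q}\le C\eps(\delta)$. Markov's inequality finishes the proof.
\end{proof}

\paragraph{Tucker compression.} Let $\ten M\in\R^{n\times\dots\times n}$ have order $N\ge2$. We take Method~3 in the singular vector form described in the text of~\cite[Section 3.2.3]{SMK}. Draw independent standard Gaussian matrices $\Omega_1,\dots,\Omega_N\in\R^{n\times\ell}$. For each $j$, multiply $\ten M$ by $\Omega_i^\top$ in all modes $i\ne j$. Let $Q_j$ hold $r'$ leading left singular vectors of the mode-$j$ unfolding of the result, where $r\le r'<n$.

One can then project onto these bases. Alternatively, as in~\cite{SMK}, one can interpolate at $r'$ rows of each $Q_j$, chosen by strong rank-revealing QR with parameter $2$. We denote the interpolant by $\widehat{\ten M}$.

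\begin{corollary}\label{cor:tucker}
Let $0<\eps,\delta<1$ and $\ell\ge C\eps^{-2}(r+N\log(2rN/\delta))$. With probability at least $1-\delta$,
\begin{align*}
\|\ten M-\ten M\times_1Q_1Q_1^\top\dots\times_NQ_NQ_N^\top\|_F^2&\le(1+\eps)\sum_{j=1}^N\tau_r(M_{(j)}),\\
\|\ten M-\widehat{\ten M}\|_F&\le\sum_{j=1}^N\big(1+4r'(n-r')\big)^{j/2}\sqrt{(1+\eps)\tau_r(M_{(j)})}.
\end{align*}
\end{corollary}

\begin{proof}
Let $\nu_j=\|(I-Q_jQ_j^\top)M_{(j)}\|_F$. Theorem~\ref{thm:onepass} and a union bound give $\nu_j^2\le(1+\eps)\tau_r(M_{(j)})$ for all $j$. The union bound is unaffected by the reuse of the $\Omega_i$. The orthogonal projectors in different modes commute, so the first left side is at most $\sum_j\nu_j^2$. The second is at most $\sum_j(1+4r'(n-r'))^{j/2}\nu_j$, by the deterministic estimate in~\cite[Appendix A]{SMK}.
\end{proof}

The first estimate is the standard HOSVD bound~\cite{DDV}, up to the factor $1+\eps$.

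\paragraph{Necessity of the dependence on the order.} Let $S$ be a Kronecker sketch, $r=1$ and $\lambda=e^{\sqrt\alpha/2}$. Let $A$ have the two rows $\sqrt\lambda\,e_1^{\otimes d}$ and $e_2^{\otimes d}$, so that $\tau_1(A)=1$. The diagonal of $AS^\top SA^\top$ is $(\lambda Z_1,Z_2)$, where $Z_1,Z_2$ are independent copies of $\prod_j\chi^2_{\ell_j}/\ell_j$.

The variable $\log(Z_2/Z_1)$ is symmetric and log-concave. Its variance is at least $4\alpha$, since $\operatorname{Var}\log\chi^2_\ell\ge2/\ell$. A log-concave density of variance one is bounded by one~\cite[Lemma 5.5]{LV}, so $Z_2>\lambda Z_1$ with probability at least $1/4$. On this event, at least half of the squared norm of the leading eigenvector lies in its second coordinate. Hence
\[ \|(I-\widehat P)A\|_F^2\ge(1+\lambda)/2\ge1+\sqrt\alpha/4 . \]
With equal factor sizes, relative error $1+\eps$ with probability above $3/4$ thus requires $\ell\ge d/(16\eps^2)$.

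\subsection{Two passes: a bound independent of the order}

The last example fails because the sketch misjudges lengths. The range finder of~\cite{HMT} uses only the range of the sketch, and recomputes lengths from $A$. For this algorithm the order plays no role.

\begin{theorem}\label{thm:twopass}
Let $n=n_1\cdots n_d$ and $k\ge r$. Let $\Omega=\Omega_1\otimes\dots\otimes\Omega_d$, where the $\Omega_j\in\R^{n_j\times\ell_j}$ are independent standard Gaussian matrices with $\ell_j\ge3k$. If $Q$ is an orthonormal basis of $\range(A\Omega)$, then
\[ \E\big\|A-Q[Q^\top A]_r\big\|_F^2\le\Big(1+\frac r{k-r+1}\Big)\tau_r(A). \]
\end{theorem}

The factor is the one in the bound of~\cite[Theorem 10.5]{HMT} for a dense Gaussian sketch with $k+2$ columns. To prove it, we show that the range of $\Omega$, although drawn without looking at $A$, contains an exact sample from a distribution adapted to $A$.

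\begin{lemma}\label{lem:three}
Let $\Gamma_1,\dots,\Gamma_s$ be independent standard Gaussian matrices with three columns each. For any quadratic tilt of matching dimensions, one can choose $g_j\in\range(\Gamma_j)$, using auxiliary randomness, so that $(g_1,\dots,g_s)$ has the tilted law.
\end{lemma}

\begin{proof}
Suppose that $g_1,\dots,g_{j-1}$ have been chosen without using $\Gamma_j$. Diagonalize the matrix in~\eqref{eq:cond} as $\rho_j=\sum_i\lambda_iw_iw_i^\top$. Pick $w=w_i$ with probability $\lambda_i$, and set
\[ g_j=\pm\,\Gamma_j\Gamma_j^\top w/\|\Gamma_j^\top w\| \]
with an independent random sign. Then $w^\top g_j$ is a symmetrized $\chi_3$ variable, with density $t^2e^{-t^2/2}/\sqrt{2\pi}$. The matrix $(I-ww^\top)\Gamma_j$ is independent of $\Gamma_j^\top w$. Hence the component of $g_j$ orthogonal to $w$ is standard Gaussian and independent of $w^\top g_j$. So, given $w$, the vector $g_j$ has density $(w^\top g)^2$ with respect to the Gaussian measure. Averaging over $w$ gives~\eqref{eq:cond}.
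\end{proof}

The fact that a determinantal tilt of a Gaussian sample adds two degrees of freedom is used in~\cite{DWH}. The tilt we choose next is a variant of volume sampling~\cite{DRVW,GS}.

\begin{proof}[Proof of Theorem~\ref{thm:twopass}]
Assume first that $k\le n$. For vectors $g_{ij}\in\R^{n_j}$, let $Z$ have the $k$ columns $z_i=g_{i1}\otimes\dots\otimes g_{id}$. Under the standard Gaussian law $\gamma$ of the $g_{ij}$, the $z_i$ are independent and $\E z_iz_i^\top=I$. The Cauchy--Binet formula in an eigenbasis of $H$ gives
\begin{equation}\label{eq:CB}
\E_\gamma\det(Z^\top HZ)=k!\,e_k(H),\qquad H\succeq0,
\end{equation}
where, in this proof, $e_k$ is the $k$th elementary symmetric function of the eigenvalues. In particular $\det(Z^\top Z)$ is a nonzero polynomial, so $Z$ has full column rank almost surely.

Let $V$ hold the $r$ leading right singular vectors of $A$, let $T=A-[A]_r$, and fix $\eta>0$. Put
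\[ H=T^\top T+\eta I,\qquad F=Z^\top HZ,\qquad Y=V^\top Z,\qquad \Psi=YF^{-1}Y^\top . \]
Then
\[ \det\big(Z^\top(H+tVV^\top)Z\big)=\sum_{s=0}^rt^sD_s,\qquad D_s=\det(F)\,e_s(\Psi)\ge0 . \]
The left side is a quadratic form in each $g_{ij}$ separately, and hence so is each $D_s$. Let $H_\perp$ be the restriction of $H$ to $\range(V)^\perp$. Comparing coefficients of $t$ in~\eqref{eq:CB} gives
\[ \E_\gamma D_r=k!\,e_{k-r}(H_\perp)>0,\qquad
\E_\gamma D_{r-1}=k!\,r\big(\eta\,e_{k-r}(H_\perp)+e_{k-r+1}(H_\perp)\big). \]

Assign to each $g_{ij}$ its own three columns of $\Omega_j$, and apply Lemma~\ref{lem:three} to the tilt proportional to $D_r$. Then $\range(Z)\subset\range(\Omega)$, and $\Psi$ is invertible almost surely. Since $\tr\Psi^{-1}=D_{r-1}/D_r$ and $(s+1)e_{s+1}\le e_1e_s$,
\begin{equation}\label{eq:trinv}
\Et\tr\Psi^{-1}\le r\eta+r\,\frac{e_{k-r+1}(H_\perp)}{e_{k-r}(H_\perp)}
\le r\eta+\frac{r\,(\tau_r(A)+n\eta)}{k-r+1}.
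\end{equation}
Set $W=ZF^{-1}Y^\top\Psi^{-1}$, so that $V^\top W=I$ and $W^\top HW=\Psi^{-1}$. The matrix $AWV^\top$ has rank at most $r$, and its columns lie in $\range(A\Omega)$. Because $TV=0$,
\[ \|A-AWV^\top\|_F^2=\|T-TWV^\top\|_F^2=\tau_r(A)+\|TW\|_F^2\le\tau_r(A)+\tr\Psi^{-1}. \]
Among matrices with these two properties, $Q[Q^\top A]_r$ is closest to $A$. Take expectations and let $\eta\to0$.

If $k>n$, run the argument with $n$ in place of $k$. The middle expression in~\eqref{eq:trinv} is then $r\eta$, and the conclusion follows again.
\end{proof}

\paragraph{Kernel matrices.} Let $M\succeq0$ be a kernel matrix on a product grid, such as the Chebyshev grid of~\cite{SMK}. Its Nystr\"om approximation $\widehat M=M\Omega(\Omega^\top M\Omega)^\dagger\Omega^\top M$ satisfies $\tr(M-\widehat M)=\|(I-QQ^\top)A\|_F^2$ for $A=M^{1/2}$. With $\Omega$ as in Theorem~\ref{thm:twopass}, we obtain
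\[ \E\tr(M-\widehat M)\le\Big(1+\frac r{k-r+1}\Big)\sum_{i>r}\lambda_i(M) \]
in every spatial dimension. These are statements about accuracy. The sketch still has $\prod_j\ell_j$ columns.

\section{Conclusions and future work}

We determined the worst-case distortion of Gaussian Kronecker sketches up to a constant, in the regime of small distortion and small failure probability. The term linear in the rank is paid once, regardless of the number of modes. For low-rank approximation, truncating the SVD of the sketch requires factors that grow with the order, while the two-pass range finder does not.

We have not optimized the constants in Theorem~\ref{thm:main}. Our results do not cover factors with $r+p$ columns for small fixed $p$ and large $r$, which is a common choice in practice. It would be interesting to know whether $3k$ can be replaced by $k+2$ in Theorem~\ref{thm:twopass}. Both main proofs rely on rotation invariance, so sparse factors and fast transforms will need further ideas.

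\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We first prove the bound with constant probability, and then pass to moments.

\begin{proposition}\label{prop:const}
Let $L=\log(2r)$ and $\eps^2=r\beta+\alpha L$. If $\eps\le c$, then $\dist(S,V)\le C\eps$ with probability at least $3/4$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:const}}

We may assume that the network has at least one node.

\paragraph{Step 1: Removing one dimension at a time.}
Fix an integer $m_0$ larger than the input and output dimensions of all nodes. For each node $v$ and each $\ell_v<m\le m_0$, let $O_{v,m}$ consist of the first $m-1$ rows of an independent Haar orthogonal $m\times m$ matrix. Replace $G_v$ by the map that pads its input with zeros to dimension $m_0$ and then applies
\[ \sqrt{m/(m-1)}\;O_{v,m},\qquad m=m_0,\ m_0-1,\ \dots,\ \ell_v+1 . \]
We call each of these factors a \emph{reduction}. The new map is distributed as $\sqrt{m_0/\ell_v}$ times a block of fixed size of a Haar orthogonal $m_0\times m_0$ matrix. It converges in distribution to $G_v$ as $m_0\to\infty$. The event in the proposition is closed, so it suffices to treat the modified network, with constants independent of $m_0$.

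\paragraph{Step 2: A random schedule.}
Define deadlines by $t_v=3/\ell_v+\max_{w\to v}t_w$, where an empty maximum is zero. The latest deadline is $3\beta$. Choose $h>0$ so that every $3/\ell_v$ is a multiple of $h$, and so that $hm_0^2$ times the number of nodes is at most one.

We take steps $t=0,1,\dots,3\beta/h-1$. Node $v$ is \emph{open} at step $t$ if $t_v-3/\ell_v\le th<t_v$. If $s_t$ is the number of open nodes, then
\begin{equation}\label{eq:times}
\sum_th\,s_t=3\alpha,\qquad\sum_th=3\beta .
\end{equation}
When a node opens, its input modes are merged and padded. Nodes that are open together act on different modes. Let $m_v$ be the current dimension of the mode of $v$. At each step we select at most one node, and an open node with $m_v>\ell_v$ is selected with probability $h(m_v-1)^2$. The selected node performs its next reduction.

The time that $v$ needs to finish is $h$ times a sum of independent geometric variables. Its mean is at most $\sum_{i\ge\ell_v}i^{-2}\le2/\ell_v$, and its variance is at most $\sum_{i\ge\ell_v}i^{-4}\le2/\ell_v^3$. By Chebyshev's inequality, the probability that some node misses its deadline is at most $2\alpha$.

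Let $V_t$ be the image of $V$ before step $t$. Put $M_t=V_t^\top V_t$ and $\Delta_t=M_{t+1}-M_t$. We freeze this process as soon as a deadline is missed or $\|M_t-I\|>1$. If it is never frozen, its final value is the Gram matrix of the sketched subspace. Whenever a reduction is performed, $\|M_t\|\le2$. We write $\E_t$ for expectation given the history before step $t$.

\paragraph{Step 3: Estimates for one step.}
Suppose that mode $j$, of dimension $m$, is selected. Then
\begin{equation}\label{eq:incr}
\Delta_t=\frac{M_t-m\,V_t^\top(uu^\top)^{[j]}V_t}{m-1},
\end{equation}
where $u$ is uniform on the unit sphere of $\R^m$ and independent of the history. Thus $\E_t\Delta_t=0$ and $\|\Delta_t\|\le4$.

For symmetric $B$, the variance of $m\,u^\top Bu$ is at most $2\|B\|_F^2$. The selection probability cancels the denominator in~\eqref{eq:incr}, so
\[ \E_t(x^\top\Delta_ty)^2\le2h\sum_{j\text{ open}}\|B_j(V_tx,V_ty)\|_F^2 . \]
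Let $\|x\|\le1$, and let $y_1,\dots,y_K\in\R^r$ be orthonormal. Then $\|V_tx\|^2\le2$, and $\sum_k(V_ty_k)(V_ty_k)^\top\preceq2\Pi$ for an orthogonal projector $\Pi$ of rank at most $K$. Lemma~\ref{lem:modes} gives
\[ \sum_{k=1}^K\E_t(x^\top\Delta_ty_k)^2\le8h(2s_t+5K). \]
For an orthonormal basis $(y_k)$ and weights $w_k\ge0$, we integrate this bound over the sets $\{k:w_k>\lambda\}$ and obtain
\begin{equation}\label{eq:var}
\sum_kw_k\,\E_t(x^\top\Delta_ty_k)^2\le40h\Big(s_t\max_kw_k+\sum_kw_k\Big).
\end{equation}

We also need a bound on large increments. Let $R\succeq0$ be nonzero and determined by the history, and suppose that $\tr R\le\theta m/16$. Given the history and the selected mode,
\begin{equation}\label{eq:jump}
\Prob\big\{\|R^{1/2}\Delta_tR^{1/2}\|>\theta\big\}\le2\exp(-cm\theta/\|R\|).
\end{equation}
To see this, let $f(u)=\|(u^\top)^{[j]}V_tR^{1/2}\|$. This function is $\sqrt{2\|R\|}$-Lipschitz, and $\E f^2\le2\tr R/m\le\theta/8$. Since~\eqref{eq:incr} is a difference of positive semidefinite matrices,
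\[ \|R^{1/2}\Delta_tR^{1/2}\|\le\max\{4\|R\|/m,\ 2f(u)^2\}. \]
The first entry is at most $\theta$. The second exceeds $\theta$ only if $f>\E f+\sqrt{\theta/8}$. Now use~\eqref{eq:conc}.

\paragraph{Step 4: Splitting the increments.}
Fix a sign $\sigma\in\{-1,1\}$. We bound $\lambda_{\max}(\sigma(M_t-I))$ by means of two auxiliary processes $X_t$ and $Y_t$, both starting at zero. For the second we use the barrier method of~\cite{BSS,SV}, with a squared resolvent.

Let $K=\lceil\alpha/\beta\rceil$, so that $\alpha\le K\beta\le2\alpha$. With a constant $C_1$ chosen in Step~6, define deterministic barriers by
\[ z_0=\eps,\qquad z_{t+1}=z_t+C_1h\Big(s_t+\Big(\frac{s_t}K+1\Big)\frac r\eps\Big). \]
By~\eqref{eq:times}, we have $z_t\le\eps+C_1(3\alpha+6r\beta/\eps)\le C\eps$ for all $t$.

Given $Y_t\prec z_tI$, put
\[ \Phi_t=\tr(z_tI-Y_t)^{-2},\qquad R=(z_{t+1}I-Y_t)^{-1}. \]
Let $P$ project onto $\min\{K,r\}$ leading eigenvectors of $R$. Call step $t$ \emph{bad} if
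\[ \|R^{1/2}\Delta_tR^{1/2}\|>1/4\qquad\text{or}\qquad\|P\Delta_tP\|>\eps/L . \]
Let $t_*$ be the first step with $\Phi_t>25r/\eps^2$, and set $t_*=\infty$ if there is none. Put $\widetilde\Delta_t=\sigma\Delta_t$ if $t<t_*$ and step $t$ is not bad, and $\widetilde\Delta_t=0$ otherwise. Define
\[ X_{t+1}=X_t+P\widetilde\Delta_tP,\qquad Y_{t+1}=Y_t+\widetilde\Delta_t-P\widetilde\Delta_tP . \]
Since $P$ commutes with $R$, the matrix $E=R^{1/2}(Y_{t+1}-Y_t)R^{1/2}$ has norm at most $1/2$. Hence $Y_{t+1}\prec z_{t+1}I$, and the construction continues. If $t_*=\infty$ and no step is bad, then $\sigma(M_t-I)=X_t+Y_t$ for all $t$.

Bad steps are rare. A selected mode has dimension $m>1/\beta\ge r/\eps^2$. For $t<t_*$ we have $\tr R^2\le25r/\eps^2$, and therefore
\[ \tr R\le5r/\eps\le5\eps m,\qquad\|R\|\le5\sqrt r/\eps\le5\sqrt m . \]
Similarly, $\tr P\le2\alpha/\beta\le2\eps^2m/L$ and $m\eps/L\ge\sqrt{mr}/L\ge c\sqrt m$. For small $\eps$, we can thus apply~\eqref{eq:jump} to $R$ with $\theta=1/4$, and to $P$ with $\theta=\eps/L$. For $t<t_*$ this gives
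\[ \Prob\{\text{step $t$ is bad}\mid\text{history}\}\le\sum_{v\text{ open}}4h\,m_v^2\,e^{-c\sqrt{m_v}}\le Chs_t . \]
So a bad step occurs before $t_*$ with probability at most $C\alpha$. Since $\E_t\Delta_t=0$ and $\|\Delta_t\|\le4$, we also get
\begin{equation}\label{eq:bias}
\|\E_t\widetilde\Delta_t\|\le Chs_t\qquad\text{for all }t .
\end{equation}
The constants in these estimates do not depend on $C_1$.

\paragraph{Step 5: The process $X_t$.}
The centered increments of $X_t$ have norm at most $2\eps/L$. Apply~\eqref{eq:var} with unit weights on an orthonormal basis of $\range(P)$. It gives
\[ \sum_t\big\|\E_t(P\widetilde\Delta_tP)^2\big\|\le\sum_t40h(s_t+K)\le360\alpha\le360\eps^2/L . \]
By~\eqref{eq:bias}, the accumulated drift has norm at most $C\alpha\le C\eps$. Inequality~\eqref{eq:freedman} now shows that $\max_t\lambda_{\max}(X_t)\le C\eps$, except with probability at most $1/25$.

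\paragraph{Step 6: The process $Y_t$.}
We show that $\Phi_t$ is a supermartingale. This is clear for $t\ge t_*$, so let $t<t_*$. Convexity of $z\mapsto z^{-2}$ gives
\begin{equation}\label{eq:shift}
\tr R^2\le\Phi_t-2(z_{t+1}-z_t)\tr R^3 .
\end{equation}
Let $F=(I-E)^{-1}$. Since $\|E\|\le1/2$, we have $F^2\preceq I+2E+8E^2$. Hence
\begin{equation}\label{eq:pot}
\Phi_{t+1}=\tr(RFRF)\le\tr(R^2F^2)\le\tr R^2+2\tr(R^2E)+8\tr(R^2E^2).
\end{equation}
By~\eqref{eq:bias}, the linear term satisfies $\E_t\tr(R^2E)\le Chs_t\tr R^3$.

For the quadratic term, work in the eigenbasis of $R$ used to define $P$, with eigenvalues $\mu_1\ge\dots\ge\mu_r$. The $(i,k)$ entry of $Y_{t+1}-Y_t$ vanishes if $i,k\le K$. Otherwise its absolute value is at most $|(\Delta_t)_{ik}|$. Using symmetry, and $\mu_k^3\mu_i\le\mu_i^3\mu_k$ for $i\le k$, we find
\[ \tr(R^2E^2)=\sum_{i,k}\mu_i^3\mu_k\,(Y_{t+1}-Y_t)_{ik}^2\le2\sum_i\mu_i^3\sum_{k>K}\mu_k(\Delta_t)_{ik}^2 . \]
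For $k>K$ we have $\mu_k\le\tr R/K$. So~\eqref{eq:var} and $\tr R\le5r/\eps$ give
\[ \E_t\tr(R^2E^2)\le400h\Big(\frac{s_t}K+1\Big)\frac r\eps\,\tr R^3 . \]
For a large enough absolute constant $C_1$, inequalities~\eqref{eq:shift} and~\eqref{eq:pot} imply $\E_t\Phi_{t+1}\le\Phi_t$. As $\Phi_0=r/\eps^2$, the maximal inequality for nonnegative supermartingales gives $\Prob\{t_*<\infty\}\le1/25$.

\paragraph{Step 7: Conclusion.}
Apply Steps 4--6 with both signs, and recall that $\lambda_{\max}(Y_t)<z_t\le C\eps$. Outside an event of probability at most $4/25+C\alpha\le1/4$, all deadlines are met and $\|M_t-I\|\le C\eps<1$ for all $t$. The process is then never frozen, which proves Proposition~\ref{prop:const}. \qed

\subsection{From constant probability to moments}

Number the nodes $1,\dots,n$ in the order in which they are applied. From now on, $V_k$ denotes the image of $V$ after $k$ nodes. Let $f_k$ be the conditional expectation of $\|SV\|$ given these nodes. The remaining nodes form a network $S_k$ whose parameters $\alpha,\beta$ are no larger than those of $S$. Proposition~\ref{prop:const}, applied to $S_k$ and a leading left singular vector of $V_k$, gives $f_k\ge\|V_k\|/2$.

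We first claim that
\begin{equation}\label{eq:mean}
\E\|SV\|\le2\qquad\text{whenever }\ \eps^2=r\beta+\alpha\log(2r)\le c .
\end{equation}
We use induction on $n$, the case $n=0$ being trivial. For $k\ge1$, the induction hypothesis gives $\E\|S_kD\|\le2\|D\|$ for every matrix $D$ with $r$ columns. So $f_k$, as a function of the standard Gaussian matrix $\sqrt{\ell_k}\,G_k$, is Lipschitz with constant at most
\[ 2\|V_{k-1}\|/\sqrt{\ell_k}\le\kappa_k:=4f_{k-1}/\sqrt{\ell_k}. \]
By~\eqref{eq:conc} and the inequality $1+x\le e^x$, for $p\ge1$ we have
\[ \E\big[f_k^p\mid G_1,\dots,G_{k-1}\big]\le f_{k-1}^p\,e^{8p^2/\ell_k}. \]
Iterating gives
\begin{equation}\label{eq:fk}
\|f_k\|_{L^p}\le f_0\,e^{8p\alpha}.
\end{equation}
In particular, the variance of $f_n=\|SV\|$ is at most $C\alpha f_0^2$. Chebyshev's inequality and Proposition~\ref{prop:const} yield $f_0\le1+C\eps+C\sqrt\alpha\,f_0$. For small $c$ this implies $f_0\le2$, which proves~\eqref{eq:mean}.

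Now assume the hypothesis of Theorem~\ref{thm:main}, and put $p=2q$. Let $\varsigma$ be either the maximum or the minimum of $\|SVx\|$ over unit vectors $x$. In both cases $\varsigma$ is a $1$-Lipschitz function of $SV$ in the spectral norm. The argument above shows that $\E[\varsigma\mid G_1,\dots,G_k]$ is $\kappa_k$-Lipschitz in $\sqrt{\ell_k}\,G_k$. With $\Sigma=\sum_k\kappa_k^2$, repeated use of~\eqref{eq:conc} gives
\[ \E\exp\big(\pm\lambda(\varsigma-\E\varsigma)-\lambda^2\Sigma/2\big)\le1,\qquad\lambda>0 . \]
The exponent exceeds $y\ge0$ with probability at most $e^{-y}$, so its positive part has $L^p$ norm at most $p$. Since $p\alpha\le C$, inequalities~\eqref{eq:mean} and~\eqref{eq:fk} give $\|\Sigma\|_{L^p}\le C\alpha$. Taking $\lambda=\sqrt{p/\alpha}$, we get
\[ \|\varsigma-\E\varsigma\|_{L^p}\le2p/\lambda+\lambda\|\Sigma\|_{L^p}/2\le C\sqrt{p\alpha}. \]
Together with Proposition~\ref{prop:const} and Chebyshev's inequality, this shows that $|\E\varsigma-1|\le C\eps+C\sqrt{p\alpha}$. Therefore
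\[ \|\varsigma-1\|_{L^{2q}}\le C\sqrt{r\beta+(q+\log r)\alpha}. \]
The distortion is the larger of the two values of $|\varsigma^2-1|$, and $|\varsigma^2-1|\le2|\varsigma-1|+|\varsigma-1|^2$. This proves~\eqref{eq:moment}. \qed

\begin{thebibliography}{99}

\bibitem{Ahle} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff, and A.~Zandieh.
Oblivious sketching of high-degree polynomial kernels. In \emph{Proceedings of SODA}, 2020.

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava.
Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing}, 41, 2012.

\bibitem{BM} L.~Beretta and C.~Musco.
A tight analysis of Khatri--Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.

\bibitem{BH} F.~G.~S.~L. Brand\~ao and A.~W. Harrow.
Product-state approximations to quantum states. \emph{Communications in Mathematical Physics}, 342, 2016.

\bibitem{CEMT} C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp.
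Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.

\bibitem{CDF} P.~Cazeaux, M.-S. Dupuy, and R.~Figueroa Justiniano.
Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.

\bibitem{CWY} M.~Che, Y.~Wei, and H.~Yan.
The computation of low multilinear rank approximations of tensors via power scheme and random projection. \emph{SIAM Journal on Matrix Analysis and Applications}, 41, 2020.

\bibitem{CEMMP} M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu.
Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{Proceedings of STOC}, 2015.

\bibitem{CNW} M.~B. Cohen, J.~Nelson, and D.~P. Woodruff.
Optimal approximate matrix product in terms of stable rank. In \emph{Proceedings of ICALP}, 2016.

\bibitem{DDV} L.~De~Lathauwer, B.~De~Moor, and J.~Vandewalle.
A multilinear singular value decomposition. \emph{SIAM Journal on Matrix Analysis and Applications}, 21, 2000.

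\bibitem{DWH} M.~Derezi\'nski, M.~K. Warmuth, and D.~Hsu.
Correcting the bias in least squares regression with volume-rescaled sampling. In \emph{Proceedings of AISTATS}, 2019.

\bibitem{DRVW} A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang.
Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2, 2006.

\bibitem{GS} V.~Guruswami and A.~K. Sinop.
Optimal column-based low-rank matrix reconstruction. In \emph{Proceedings of SODA}, 2012.

\bibitem{HMT} N.~Halko, P.-G. Martinsson, and J.~A. Tropp.
Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Review}, 53, 2011.

\bibitem{HINRS} C.~Haselby, M.~A. Iwen, D.~Needell, E.~Rebrova, and W.~Swartworth.
Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements. Preprint, 2023.

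\bibitem{HKP} H.-Y. Huang, R.~Kueng, and J.~Preskill.
Predicting many properties of a quantum system from very few measurements. \emph{Nature Physics}, 16, 2020.

\bibitem{INRZ} M.~A. Iwen, D.~Needell, E.~Rebrova, and A.~Zare.
Lower memory oblivious (tensor) subspace embeddings with fewer random bits: Modewise methods for least squares. \emph{SIAM Journal on Matrix Analysis and Applications}, 42, 2021.

\bibitem{Ledoux} M.~Ledoux.
\emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{LV} L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem{MS} L.~Ma and E.~Solomonik.
Cost-efficient Gaussian tensor network embeddings for tensor-structured inputs. In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{MLB} R.~Minster, Z.~Li, and G.~Ballard.
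Parallel randomized Tucker decomposition algorithms. \emph{SIAM Journal on Scientific Computing}, 46, 2024.

\bibitem{SMK} A.~K. Saibaba, R.~Minster, and M.~E. Kilmer.
Efficient randomized tensor-based algorithms for function approximation and low-rank kernel interactions. arXiv:2107.13107, 2021.

\bibitem{SV} N.~Srivastava and R.~Vershynin.
Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Annals of Probability}, 41, 2013.

\bibitem{Tropp} J.~A. Tropp.
Freedman's inequality for matrix martingales. \emph{Electronic Communications in Probability}, 16, 2011.

\end{thebibliography}
\end{document}
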